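# Pairing nested inequalities with one additional row

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pairing scheme of Guan, Ahmed and Nemhauser produces at most $K$ non-dominated inequalities from $K$ nested rows. We show that one additional row can bring the scheme close to its worst case. We consider mixed 0-1 sets with one continuous variable, and we allow rows to be reused. Any $K\ge5$ rows generate at most $2^{2^{K^2/2}}$ inequalities, whatever the number of variables. We construct $K$ rows, all but one of them nested, that generate $2^{2^{K^2/2-O(K\log K)}}$ facets of the convex hull. For systems of this kind, separation of pairing inequalities is strongly NP-hard, and under the Exponential Time Hypothesis the constant $1/2$ is also optimal for the running time. For infinitely many $K$, the pairing closure can have extension complexity of the same doubly exponential order while the convex hull has a polynomial-size formulation. Finally, for any union of two nested sets with integer right-hand sides, we separate a larger family of valid inequalities in pseudo-polynomial time.

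## 1 Introduction

We study how many inequalities the pairing scheme of Guan, Ahmed and Nemhauser [8] can generate, and how hard it is to choose among them. Pairing is a two-row operation connected with mixed integer rounding [14] and mixing [10]. Its outcome depends on the order of the operations, and [8] asks for orders that give strong inequalities and efficient separation. That paper finds such an order for nested and for disjoint systems of $K$ rows, where $K$ and $2^K-1$ inequalities, respectively, suffice. The scheme was carried over to scenario trees in [9].

Dash and Günlük [3] proved that the related mixing closure is a polyhedron. Separation is known to be NP-hard for Chvátal–Gomory cuts [4] and split cuts [2]. We know of no earlier superexponential lower bound or hardness result for pairing.

In Section 2 we bound the number of pairing inequalities by a doubly exponential function of $K$. Section 3 treats *almost nested* sets, which become nested when one row is deleted. We construct such sets whose non-dominated pairing inequalities with largest right-hand side correspond to the minimal feedback vertex sets of a digraph. This digraph can encode any bounded-degree graph on $2^{K^2/2-O(K\log K)}$ vertices.

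In Section 4 we deduce lower bounds on the number of facets, the number of pairing steps, the separation time and the size of extended formulations. In the hard instances one can separate over the whole convex hull in polynomial time, although finding a violated pairing inequality is NP-hard. This suggests enlarging the family of inequalities, which we do for unions of two nested sets in Section 5. Section 6 lists some open questions.

## 2 The pairing closure

Let $A=\{a^1,\dots,a^K\}\subset\mathbb R^{n+1}$. We call its members *rows*, write $\beta_i=a^i_{n+1}$, and assume $\beta_1\le\dots\le\beta_K$. As in the facet theorems of [8], we consider

$$X(A)=\Big\{(x,y)\in\{0,1\}^n\times\mathbb R_+:\ \sum_{j=1}^n a^i_jx_j+y\ge\beta_i,\ i=1,\dots,K\Big\}.$$

A vector $a$ stands for the inequality $\sum_j a_jx_j+y\ge a_{n+1}$. It *dominates* $b$ if $a_j\le b_j$ for $j\le n$ and $a_{n+1}\ge b_{n+1}$. Minima, maxima, comparisons and addition of a scalar act component-wise. Logarithms have base 2.

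**Definition 1** *For $a_{n+1}\le b_{n+1}$, the pairing of $a$ and $b$ [8] is*

$$a\circ b=\min\{a+b_{n+1}-a_{n+1},\ \max\{a,b\}\}.$$

*Let $\Pi(A)$ be the smallest set that contains $A$ and is closed under pairing. The pairing closure $P(A)$ consists of the points of $[0,1]^n\times\mathbb R_+$ that satisfy every inequality in $\Pi(A)$.*

All inequalities in $\Pi(A)$ are valid for $X(A)$ by [8, Corollary 1.1]. If $a_{n+1}=b_{n+1}$, then $a\circ b=a$.

A row may be used more than once, as in the sample expression in [8, Section 2]. Our lower bounds need this, since there are only $2^{O(K\log K)}$ expressions without repetition.

Reuse gains nothing when $A$ is *nested*, that is, when $a^1\le\dots\le a^K$. Indeed, $a\circ b\ge\min\{a+b_{n+1}-a_{n+1},b\}$. By induction, every $a\in\Pi(A)$ with right-hand side $\beta$ satisfies $a\ge\min\{a^i+\beta-\beta_i:\beta_i\le\beta\}$. For nested $A$, this minimum is one of the $K$ sequential pairing vectors of [8, Theorems 2 and 4].

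For $i\le k$, let $\Sigma_{ik}$ be the set of subset sums of the $k-i$ gaps $\beta_{i+1}-\beta_i,\dots,\beta_k-\beta_{k-1}$.

**Theorem 1** *For any set $A$ of $K$ rows, $\log|\Pi(A)|\le5\cdot2^{K(K-1)/2}$. Moreover, each coefficient $a_j$ of a vector $a\in\Pi(A)$ equals $a^i_j+\sigma$ for some $i$ and some $\sigma\in\Sigma_{iK}$.*

Proof: We claim that for each $a\in\Pi(A)$ there are an index $k$ with $a_{n+1}=\beta_k$ and a function $\phi:\mathbb R^K\to\mathbb R$ such that

$$a_j=\phi(a^1_j,\dots,a^K_j),\qquad j=1,\dots,n+1,$$

where $\phi(z)$ is built by minima and maxima from terms $z_i+\sigma$ with $i\le k$ and $\sigma\in\Sigma_{ik}$.

For $a^k$ take $\phi(z)=z_k$. Suppose that $\phi$ and $\psi$ represent vectors with right-hand sides $\beta_k<\beta_l$. Their pairing is represented by $\min\{\phi+\beta_l-\beta_k,\max\{\phi,\psi\}\}$. The constant can be moved into the terms of $\phi$, and $\Sigma_{ik}+\beta_l-\beta_k\subseteq\Sigma_{il}$. This proves the claim, and with it the second assertion.

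Since $\phi(z+\lambda)=\phi(z)+\lambda$ for scalars $\lambda$, the function $\phi$ is determined by the set $\{z:\phi(z)\ge0\}$. Membership in this set depends only on which of the terms $z_i+\sigma$, $\sigma\in\Sigma_{iK}$, are nonnegative. The number of possible patterns is at most

$$T=\prod_{i=1}^K(2^{K-i}+1)\le3e^{1/2}\,2^{K(K-1)/2}<5\cdot2^{K(K-1)/2}.$$

Hence there are at most $2^T$ functions $\phi$. □

For rational data we can list $\Pi(A)$ by pairing until no new vector appears. Separation therefore takes time at most $2^{2^{K^2/2}}$ times a polynomial in the input size.

## 3 The almost nested case

In this section and the next, $K$ exceeds a suitable absolute constant. Put

$$m=K-3,\qquad \rho=\lceil\log m\rceil+1,\qquad M=2^{m+1}-1.$$

We write $\langle s,c\rangle$ for the vector of the inequality

$$\sum_{j=1}^n(M-s_j)x_j+y\ge3M-c,$$

and call $c$ its *depth* and $s_j$ its *discount* on $j$. For $\delta\ge0$, Definition 1 becomes

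$$\langle s,c+\delta\rangle\circ\langle t,c\rangle=\langle u,c\rangle,\qquad u=\max\{s-\delta,\ \min\{s,t\}\}.\tag{1}$$

In particular,

$$u\le s,\qquad\text{and}\qquad u_j>t_j\ \text{ implies }\ s_j=u_j+\delta.\tag{2}$$

Partition $\{1,\dots,n\}$ into sets $L$ and $R$. For $i=\rho+5,\dots,m$, give each column $j$ an integer *label*

$$\kappa^i_j\in I_i=[\,2^{i-\rho-1},\ 2^{i-\rho}-1\,].$$

Let $A$ consist of the following $K$ rows.

| Row | Depth | Discount on $l\in L$ | Discount on $r\in R$ |
|---|---|---|---|
| $0$ | $0$ | $-1$ | $0$ |
| $1$ | $1$ | $-1$ | $1$ |
| $2$ | $3$ | $-1$ | $2$ |
| uniform | $5$ | $2$ | $2$ |
| $i=3,\dots,\rho+4$ | $2^i-1$ | $2$ | $2^i-4$ |
| $i=\rho+5,\dots,m$ | $2^i-1$ | $\kappa^i_l$ | $2^i-1-\kappa^i_r$ |
| extra | $M$ | $M$ | $-1$ |

Without the extra row, the discounts are nondecreasing in the depth. On $L$ this holds because the intervals $I_i$ are consecutive and start at 16. On $R$ it holds because the discounts of row $i\ge3$ lie in $[2^{i-1},2^i-1]$. Thus $A$ is almost nested. Its coefficients and right-hand sides are integers in $[0,2^K)$.

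By (1) and induction,

$$\text{every }\langle u,c\rangle\in\Pi(A)\text{ has }u\text{ integral},\ u\le c,\text{ and }c\text{ zero or odd}.\tag{3}$$

**Definition 2** *For $l\in L$ and $r\in R$, let*

$$W(l,r)=\bigcup_{i=\rho+5}^m\{q\in\mathbb Z:\ \kappa^i_r\le q\le\kappa^i_l\}.$$

*The bipartite digraph $D$ on $L\cup R$ has the arc $(r,l)$ if and only if $W(l,r)$ contains no odd number. It has the arc $(l,r)$ if and only if $W(l,r)$ contains no even number.*

*A positive integer is admissible if it is congruent to 5 or 6 modulo 8 and its binary expansion has no $\rho$ consecutive zeros. The labels are proper if, whenever some $W(l,r)$ contains a number, it contains an admissible number of the same parity.*

A *feedback set* is a set $F$ of nodes that meets every directed cycle of $D$, including those of length two. We denote its incidence vector by $\chi^F$.

Pairing the extra row with the row of depth $c$ gives a vector of depth $c$ whose discounts on $L$ are at least $c$. Call this vector $g^c$. In the next lemma, the binary digits of a number select a sequence of pairings.

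**Lemma 1** *If $q\in W(l,r)$ is admissible, then $\Pi(A)$ contains a vector $\langle u,3\rangle$ with $u_l\ge q\bmod4$ and $u_r\ge3-(q\bmod4)$.*

Proof: Let $\kappa^i_r\le q\le\kappa^i_l$, and write $q_k=q\bmod2^k$. For $k=i,i-1,\dots,2$ we construct a vector of depth $2^k-1$ with discounts at least $q_k$ on $l$ and $2^k-1-q_k$ on $r$. For $k=i$ take row $i$. The step from $k+1$ to $k$ uses (1) with $\delta=2^k$.

If $q_{k+1}=q_k$, pair the current vector with $g^{2^k-1}$. The discount on $l$ stays at least $q_k$. The discount on $r$ drops by at most $2^k$, as required.

If $q_{k+1}=q_k+2^k$, pair the current vector with row $k$. The discount on $l$ drops by at most $2^k$. The current discount on $r$ is at least $2^k-1-q_k$, so it suffices that row $k$ also has this much discount on $r$.

- For $k=2$, this follows from $q_2\ge1$.
- For $3\le k\le\rho+4$, it follows from $q_k\ge5$.
- For $k\ge\rho+5$, digit $k$ of $q$ is one, so one of the $\rho$ digits below it is also one. Hence $q_k\ge2^{k-\rho}>\kappa^k_r$. □

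**Lemma 2** *If the labels are proper and $F$ is a feedback set, then $\Pi(A)$ contains a vector $\langle u,0\rangle$ with $u\ge-\chi^F$.*

Proof: Put $f=-\chi^F$. Number the columns so that $F$ comes first and all arcs of $D-F$ point forward.

(i) For $j<k$ there is a vector of depth 3 with discounts at least $f_j+1$ on $j$ and at least 2 on $k$.

If $j,k\in R$, take row 2, and if $j,k\in L$, take $g^3$. Now let $j$ and $k$ lie on opposite sides. If $j\in F$, pair the uniform row with row 2 when $k\in R$, and with $g^3$ when $k\in L$. The discounts are at least 0 on $j$ and 2 on $k$. If $j\notin F$, then $(k,j)$ is not an arc. Apply Lemma 1 with an odd admissible number when $j\in L$, and with an even one when $j\in R$.

(ii) Pair the uniform row with the vector from (i). The result $b^{jk}$ has depth 3 and keeps both bounds in (i). In addition, all its discounts are nonnegative.

(iii) Fix $j$. Start with $b$ equal to row 1 if $j\in R$, and to $g^1$ if $j\in L$. For $k=j+1,\dots,n$, replace $b$ by $b^{jk}\circ b$. Here $\delta=2$. Each step makes the discount on $k$ nonnegative, keeps nonnegative discounts nonnegative, and keeps the discount on $j$ at least $f_j+1$. Call the final vector $b^j$. It has depth 1.

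(iv) Start with $b$ equal to row 0. For $j=n,\dots,1$, replace $b$ by $b^j\circ b$. Here $\delta=1$. The step makes the discount on $j$ at least $f_j$, and for $k>j$ it keeps the discount on $k$ at least $\min\{0,f_k\}=f_k$. The last vector is the required one. □

**Lemma 3** *If $\langle u,0\rangle\in\Pi(A)$, then $\{j:u_j<0\}$ is a feedback set.*

Proof: Say that $\langle u,c\rangle$ *reverses* an arc $(k,j)$ if there is an odd integer $p$ with

$$1\le p\le c,\qquad u_j\ge p,\qquad u_k\ge c-p.$$

We first show by induction that no vector of $\Pi(A)$ reverses an arc.

A reversing row has nonnegative discounts on $j$ and $k$ whose sum is at least its depth. By the table, it is a row $i$ with $\rho+5\le i\le m$. If $j\in L$, the odd number $p$ then lies in $W(j,k)$. If $j\in R$, the even number $c-p$ lies in $W(k,j)$. Both contradict the presence of the arc $(k,j)$.

Suppose next that the result of a pairing (1) reverses $(k,j)$ with the number $p$. Then $c>0$, so $\delta$ is even by (3). If $\langle t,c\rangle$ does not reverse the arc, then $t_j<p$ or $t_k<c-p$. By (2), $\langle s,c+\delta\rangle$ reverses it, with $p+\delta$ in the first case and with $p$ in the second. This completes the induction.

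Now fix a directed cycle $\Gamma$. We show by a second induction that every vector of depth 0 has a negative discount on $\Gamma$. Row 0 has one because $\Gamma$ meets $L$. Consider (1) with $c=0$. If $\delta=0$, then $u=s$ and we are done. Otherwise $\delta$ is odd. Choose $j\in\Gamma$ with $t_j<0$, and let $k$ precede $j$ on $\Gamma$. If $u_j,u_k\ge0$, then (2) gives $s_j\ge\delta$ and $s_k\ge0$. So $\langle s,\delta\rangle$ reverses $(k,j)$ with $p=\delta$, a contradiction. □

**Theorem 2** *Let the labels be proper.*

*(a) The non-dominated vectors of depth 0 in $\Pi(A)$ are exactly the vectors $\langle-\chi^F,0\rangle$ with $F$ a minimal feedback set.*

*(b) Let $F$ be a feedback set in which every $j\in F$ forms a cycle of length two with some $j'\notin F$. Then $\langle-\chi^F,0\rangle$ lies in $\Pi(A)$ and defines a facet of $\mathrm{conv}(X(A))$.*

Proof: If $F$ is minimal, the vector from Lemma 2 has $u=-\chi^F$ by (3) and Lemma 3. The same two facts show that every vector of depth 0 is dominated by one of these. None of these dominates another, and no vector of positive depth dominates one of them. This proves (a).

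The set $F$ in (b) is minimal, so its inequality lies in $\Pi(A)$. With $e_j$ the $j$th unit vector, consider the $n+1$ points

$$(0,3M),\qquad(e_j,2M)\ \text{ for }j\notin F,\qquad(e_j+e_{j'},M-1)\ \text{ for }j\in F.$$

*Feasibility:* For a row $\langle s,c\rangle$, the three kinds of points require $c\ge0$, $s_j\le c$ and $s_j+s_{j'}\le c-1$. The first two conditions hold by (3). The third holds in the labelled rows because the set $W$ of a cycle of length two is empty. In all other rows it holds with equality.

*Tightness and independence:* Each point satisfies the inequality with equality. The $x$-parts are the origin and a basis of $\mathbb R^n$, so the points are affinely independent. The point $(0,3M+1)$ is feasible and not tight. □

It remains to see which digraphs can occur. Given a graph $H$ on a vertex set $V$, a *path model* of $H$ is a digraph built on $V$ as follows. Join each $v\in V$ to a new node $v'$ by a cycle of length two. For each ordered pair $(v,w)$ of adjacent vertices, add a directed path from $v$ to $w$ whose *inner nodes* are new. Put

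$$d=m-\rho-34,\qquad N_K=2^{d(d-1)/2}=2^{K^2/2-O(K\log K)}.$$

**Theorem 3** *Let $H$ have at most $N_K$ vertices and maximum degree at most $K$. In time polynomial in $N_K$ one can find columns and proper labels for which $D$ is a path model of $H$ with paths of length $4d$.*

Proof: The labels are constructed in the Appendix. □

## 4 Applications

Let $A_H$ be the almost nested set given by Theorem 3. For $C\subseteq V$, put

$$F_C=C\cup\{v':v\notin C\},\qquad a^C=\langle-\chi^{F_C},0\rangle.$$

A directed cycle of the path model either has the form $v,v'$ or contains one of the added paths. So $F_C$ is a feedback set whenever $C$ is a vertex cover of $H$. Conversely, let $F$ be a feedback set without inner nodes. The two paths belonging to an edge form a cycle, so $C=F\cap V$ is a vertex cover. Also $F\supseteq F_C$. Theorem 2 now gives the following.

**Lemma 4** *For every vertex cover $C$ of $H$, the vector $a^C$ lies in $\Pi(A_H)$ and is facet-defining. Every vector of depth 0 in $\Pi(A_H)$ is dominated by such a vector or has a negative discount on an inner node.*

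**Facets:** Take $H$ to have $N_K$ vertices and no edges, so that every subset of $V$ is a vertex cover.

**Theorem 4** *For all large $K$ there is an almost nested set $A$ with $K$ rows and $2N_K$ binary variables such that $\Pi(A)$ contains*

$$2^{N_K}=2^{2^{K^2/2-O(K\log K)}}$$

*inequalities defining distinct facets of $\mathrm{conv}(X(A))$. All but at most $2^{N_K/2}$ of them need more than $N_K/(5\log N_K)$ pairings, even if intermediate results are reused.*

Proof: The first assertion follows from Lemma 4. There are at most $(K+\ell)^{2\ell}$ sequences of $\ell$ pairings, and each involves at most $K+\ell$ vectors. For $\ell=\lfloor N_K/(5\log N_K)\rfloor$, these reach at most $N_K^{2\ell+1}\le2^{N_K/2}$ vectors in total. □

By Theorem 1, the constant $1/2$ in the facet count is best possible, even for arbitrary rows. That theorem also gives $|\Pi(A)|\le K2^{Kn}$, so the number of variables is within a factor $O(K)$ of the least possible. Exponentially many facets in the number of columns are familiar from master group polyhedra [6]. The point here is that they all arise by pairing so few rows.

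**Separation:** We turn an inequality on the vertex covers of $H$ into a point to be separated. Write $\gamma(C)=\sum_{v\in C}\gamma_v$.

**Lemma 5** *For $\gamma\in\mathbb R^V$ and $\gamma_0\in\mathbb R$ there are $\eta>0$ and a point $(x^*,y^*)\in[0,1]^n\times\mathbb R_+$ at which each $a^C$ has slack $\eta(\gamma(C)-\gamma_0)$. This point lies in $P(A_H)$ if and only if $\gamma(C)\ge\gamma_0$ for every vertex cover $C$.*

Proof: Put $\lambda_v=\max\{\gamma_v,0\}$, $\lambda_{v'}=\max\{-\gamma_v,0\}$ and $\theta=\gamma_0+\sum_v\lambda_{v'}$. For inner nodes $j$ put $\lambda_j=|\theta|$. Let

$$\eta=\frac1{1+|\theta|+\sum_j\lambda_j},\qquad x^*=\eta\lambda,\qquad y^*=3M-M\sum_jx^*_j-\eta\theta.$$

The slack of $\langle u,c\rangle$ at this point is $c-\eta(u^T\lambda+\theta)$. For $a^C$ this equals $\eta(\gamma(C)-\gamma_0)$. For a vector of $\Pi(A_H)$, (3) shows that the slack is nonnegative if $c\ge1$. It is also nonnegative if $c=0$ and $u$ is negative on an inner node. Lemma 4 covers the remaining vectors. □

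Vertex cover is NP-hard on graphs of maximum degree three [5]. Under the Exponential Time Hypothesis (ETH), it has no $2^{o(|V|)}$ time algorithm on these graphs [12, 13].

**Theorem 5** *Deciding whether a point violates an inequality of $\Pi(A)$ is strongly NP-hard, even for almost nested sets with $K=O(\sqrt{\log n})$ and integer entries in $[0,2^K)$. Under ETH, there is no $\epsilon>0$ for which this problem can be solved in time $2^{2^{(1/2-\epsilon)K^2}}$ times a polynomial in the input size.*

Proof: Let $H$ have maximum degree three, and let $k\le|V|$. Choose the least sufficiently large $K$ with $N_K\ge|V|$. Then

$$|V|=2^{K^2/2-O(K\log K)},\qquad N_K=|V|^{1+o(1)},\tag{4}$$

so $A_H$ can be built in polynomial time. Apply Lemma 5 with all $\gamma_v=1$ and $\gamma_0=k+1$. The point violates an inequality of $\Pi(A_H)$ exactly when $H$ has a vertex cover of size at most $k$. All numerators and denominators are polynomially bounded. Finally, $2^{(1/2-\epsilon)K^2}=o(|V|)$ by (4). □

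**Extended formulations:** Let $\mathrm{xc}(P)$ be the least number of inequalities in a linear system that projects onto $P$. We use two known results. For a polytope of positive dimension, $\mathrm{xc}$ equals the nonnegative rank of the slack matrix [15]. Göös, Jain and Watson [7] give an infinite family of bounded-degree graphs whose stable set polytopes, and hence vertex cover polytopes, have $\mathrm{xc}\ge2^{\Omega(|V|/\log|V|)}$.

**Theorem 6** *For infinitely many $K$ there is an almost nested set $A$ with $K$ rows such that*

$$\mathrm{xc}(P(A))\ge2^{2^{K^2/2-O(K\log K)}}\qquad\text{and}\qquad\mathrm{xc}(\mathrm{conv}(X(A)))\le n^{3+o(1)}.$$

Proof: Take a large graph $H$ from [7], choose $K$ as in the preceding proof, and let $A=A_H$. Lemma 5 gives a point of $P(A)$ for each facet of the vertex cover polytope $Q$ of $H$. Consider the slacks at these points of the inequalities $a^C$, with $C$ a vertex cover. Up to positive scaling, they form the slack matrix of $Q$. By Farkas' lemma, any matrix of slacks of valid inequalities at points of $P(A)$ has nonnegative rank at most $\mathrm{xc}(P(A))+1$. Hence $\mathrm{xc}(P(A))\ge\mathrm{xc}(Q)-1$, and (4) gives the first bound.

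For the second bound, use the usual dynamic programming network. A node in layer $j$ records the $K$ partial sums $\sum_{k\le j}a^i_kx_k$, each truncated at $2^K-1$. Its two outgoing arcs choose $x_{j+1}$. The last node of a path determines the least feasible $y$.

Take a unit flow from the first layer to the last. Set $x_j$ equal to the flow on the arcs that choose $x_j=1$, and require $y$ to be at least the flow-weighted average of these least values. By path decomposition, this system projects onto $\mathrm{conv}(X(A))$. Its size is $O(n2^{K^2})$, which is at most $n^{3+o(1)}$ by (4). □

The same network gives polynomial-time separation over $\mathrm{conv}(X(A_H))$ for the instances constructed in the proof of Theorem 5.

## 5 The case of two nested sets

We now show that the difficulty can be avoided by accepting valid inequalities outside $\Pi(A)$. We return to the notation of Section 2. Say that row $a^i$ *certifies* a set $S\subseteq\{1,\dots,n\}$ for a vector $a$ if $\beta_i\le a_{n+1}$ and

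$$a^i_j\le a_j\ \text{ for all }j\in S,\qquad\sum_{j\in S}(a_j-a^i_j)\ge a_{n+1}-\beta_i.$$

Call $a$ *certified* if every $S$ is certified for it by some row.

**Lemma 6** *Every certified vector is valid for $X(A)$, and every vector of $\Pi(A)$ is certified.*

Proof: For validity at $(x,y)$, use a row that certifies the support of $x$.

Each row certifies every set for itself. Suppose that $a$ and $b$ are certified, and fix $S$. If $a\circ b\ge b$ on $S$, the row that certifies $S$ for $b$ does so for $a\circ b$. Otherwise $(a\circ b)_j=a_j+b_{n+1}-a_{n+1}$ for some $j\in S$. Since $a\circ b\ge a$, the row that certifies $S$ for $a$ then does so for $a\circ b$. □

The definition has the following immediate consequence, for any fixed vector $a$:

$$\text{if }a^i\le a^k,\ a^i\text{ certifies }S\text{ and }a^k\text{ certifies }S',\text{ then }a^i\text{ certifies }S\cup S'.\tag{5}$$

**Lemma 7** *Let $A$ be a union of two nested sets. A vector is certified if all sets of size at most two are certified for it.*

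Proof: Let $S$ be a minimal set that is not certified, so that $|S|\ge3$. For each $j\in S$, choose a row that certifies $S\setminus\{j\}$. Two of these choices come from the same nested set. Then (5) shows that $S$ is certified, a contradiction. □

**Theorem 7** *Let $A$ be a union of two nested sets, with rational data, and let $(x^*,y^*)$ be rational with $x^*\ge0$. In time polynomial in the input size and $|\Sigma_{1K}|$, one can find a valid inequality $\sum_ja_jx_j+y\ge a_{n+1}$ whose violation at $(x^*,y^*)$ is at least that of every inequality in $\Pi(A)$.*

Proof: We treat each right-hand side $\beta\in\{\beta_1,\dots,\beta_K\}$ separately and keep the best result. Put

$$\tau_j=\min\{a^i_j+\beta-\beta_i:\beta_i\le\beta\},\qquad T_j=\{a^i_j+\sigma:\ i\le K,\ \sigma\in\Sigma_{1K}\}\cap[\tau_j,\infty).$$

Note that $\tau_j\in T_j$, and that $\{j\}$ is certified exactly when $a_j\ge\tau_j$. By Theorem 1 and Lemma 6, it suffices to minimize $\sum_ja_jx^*_j$ over certified vectors with $a_{n+1}=\beta$ and all $a_j\in T_j$. A row with right-hand side $\beta$ is such a vector.

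Assign each column $j$ to one of the two nested sets that contains a row attaining $\tau_j$. By (5), any two columns assigned to the same set are certified together. By Lemma 7, the only remaining conditions concern two columns assigned to different sets. Each of these conditions is preserved when coefficients increase.

We use threshold nodes, as Hochbaum and Naor [11] do for monotone two-variable constraints. For each $\xi\in T_j$, create a node $(j,\xi)$ of weight $x^*_j(\xi^+-\xi)$, where $\xi^+$ is the next element of $T_j$. The largest element gets infinite weight. For $j\ne k$, join $(j,\xi)$ to $(k,\zeta)$ if $\{j,k\}$ is not certified when $a_j=\xi$ and $a_k=\zeta$. This graph is bipartite.

A feasible vector $a$ gives the vertex cover $\{(j,\xi):\xi<a_j\}$, of weight $\sum_jx^*_j(a_j-\tau_j)$. Conversely, given a cover of finite weight, let $a_j$ be the least $\xi$ with $(j,\xi)$ outside it. Then $a$ is feasible, and $\sum_jx^*_j(a_j-\tau_j)$ is at most the weight of the cover. So it suffices to find a minimum weight vertex cover in a bipartite graph with at most $nK|\Sigma_{1K}|$ nodes. This is a minimum cut problem. □

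We always have $|\Sigma_{1K}|\le2^{K-1}$, and for integer right-hand sides $|\Sigma_{1K}|\le\beta_K-\beta_1+1$. The algorithm is therefore polynomial when $K=O(\log n)$, and pseudo-polynomial for integer right-hand sides.

## 6 Conclusions

One row outside a nested set can raise the number of necessary pairing inequalities from $K$ to $2^{2^{(1/2-o(1))K^2}}$, and the constant $1/2$ cannot be exceeded by any system. Thus the nested-case theorem of [8] has no manageable extension to almost nested sets that keeps a dominating subfamily of $\Pi(A)$. A larger family can still be separated by minimum cuts.

We have not determined the lower-order term in the exponent, or what happens when one row is added to a disjoint set. It is also open whether the separation in Theorem 7 can be done in polynomial time for arbitrary right-hand sides.

## Appendix

We need the classical rearrangement lemma for switching networks [1], whose proof we recall.

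**Lemma 8** *Every permutation $\pi$ of a finite product $Z_1\times\dots\times Z_d$ is a composition of $2d$ permutations, the $t$th of which changes only coordinate $k_t$, where $(k_1,\dots,k_{2d})=(1,\dots,d,d,\dots,1)$. They can be found in time polynomial in $d$ and the size of the product.*

Proof: The case $d=0$ is trivial. Take two copies of $Z_2\times\dots\times Z_d$. For each element $\omega$, join the last $d-1$ coordinates of $\omega$ in the first copy to those of $\pi(\omega)$ in the second. This bipartite multigraph is $|Z_1|$-regular, so it splits into perfect matchings indexed by $Z_1$.

First replace coordinate 1 of each $\omega$ by the index of its matching. Then, for all values of that coordinate in parallel, realize the corresponding matching recursively. Finally, give coordinate 1 its target value. □

**Proof of Theorem 3:** We construct the labels and then verify the arcs.

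*Letters:* Consider row $i=\rho+4+k$, where $1\le k\le d+30$. The interval $I_i$ contains $2^k$ numbers congruent to 5 modulo 8. A run of $\rho$ zeros can occur only among their $k$ free binary digits, so the fraction having such a run is at most $m2^{-\rho}\le1/2$. Choose a set $Z_k$ of $2^{k-1}$ admissible ones, and call them the *letters* of the row. If $z$ is a letter, then $z+1$ is also admissible and lies in $I_i$.

In each such row, each column will either have a letter or be blank. A blank column gets the label $\min I_i$ if it lies in $L$, and $\max I_i$ if it lies in $R$. Each row has one of three types, which determines the label of a column with letter $z$.

| Type | Label in $L$ | Label in $R$ | Contribution to $W(l,r)$ if both letters equal $z$ |
|---|---|---|---|
| odd | $z$ | $z$ | $\{z\}$ |
| even | $z+1$ | $z+1$ | $\{z+1\}$ |
| neutral | $z$ | $z+1$ | $\emptyset$ |

The row contributes nothing to $W(l,r)$ if $l$ or $r$ is blank, or if their letters satisfy $z_l<z_r$. If $z_l>z_r$, its contribution contains the admissible numbers $z_l$ and $z_r+1$, of opposite parities. Hence all labels obtained in this way are proper.

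*Words and registers:* The first $d$ labelled rows are neutral. The entries of a column in these rows form its *word*. Identify $V$ with a subset of $\Omega=Z_1\times\dots\times Z_d$, which has $N_K$ elements. For $\omega\in\Omega$, let $\omega[k]$ be its $k$th letter and $|\omega|$ the sum of its letters. Then $0<|\omega|<2^K$.

Divide the last 30 labelled rows into five *registers* of six rows, numbered $0,\dots,4$. The rows of registers 0 and 2 are even, those of registers 1 and 3 are odd, and those of register 4 are neutral.

In a register, a column is either blank throughout or stores a *tag*, encoded as three numbers in $\{1,\dots,2^d\}$. Each number $\xi$ uses two rows, with the $\xi$th smallest letter in one and the $\xi$th largest in the other. If $l$ and $r$ store different tags, then $z_l>z_r$ in some row of the register. We shall need at most $8K^24^K$ tags per register, which is less than $2^{3d}$ for large $K$.

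*Columns:* Each $v\in V$ is a column in $R$, and $v'$ is a column in $L$. Both have the word $v$.

Partition the edges of $H$ greedily into matchings numbered $\mu=1,\dots,2K-1$. Regard each matching as the permutation of $\Omega$ that exchanges the ends of its edges, and factor it by Lemma 8. For an ordered pair $(v,w)$ joined in matching $\mu$, let $v=\omega_0,\omega_1,\dots,\omega_{2d}=w$ be the successive images of $v$. The intended path is

$$v=r_0,\ l_1,\ r_1,\ \dots,\ l_{2d},\ r_{2d}=w.$$

Here $r_t\in R$ has the word $\omega_t$. The node $l_t\in L$ is blank in position $k_t$, and elsewhere has the common letters of $\omega_{t-1}$ and $\omega_t$.

Colour each node of the path by its distance from $v$ modulo 4. Give every vertex of $H$ colour 0, which is consistent because the paths have length $4d$.

The $h$th arc of the path joins $l_t$, where $t=\lceil h/2\rceil$, and a node of $R$ with some word $\omega$. Give this arc the tag

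$$(h,\ \mu,\ \omega[k_t],\ |\omega|),$$

with $\mu$ replaced by 0 when $h\in\{1,4d\}$. Each inner node then has an incoming and an outgoing tag. Each $v\in V$, isolated or not, gets the outgoing tag $(1,0,v[1],|v|)$ and the incoming tag $(4d,0,v[1],|v|)$. These agree with the tags of the path arcs at $v$.

A node of colour $g$ stores its outgoing tag in register $g$ and its incoming tag in register $(g-1)\bmod4$. In register 4, both $v$ and $v'$ store $|v|$, and the inner nodes in $R$ store 0. All remaining entries are blank.

*Verification:* Any $l\in L$ and $r\in R$ are both non-blank in exactly one register. There is no arc between them unless

1. they store the same tag in that register, and
2. each letter in the word of $l$ is at most the corresponding letter of $r$.

Suppose that both conditions hold. If the register is $g\le3$, then $W(l,r)$ is nonempty and has only the parity of $g$. This gives a single arc, from colour $g$ to colour $(g+1)\bmod4$. If it is register 4, then $W(l,r)$ is empty, which gives a cycle of length two. All intended pairs satisfy the two conditions, so every arc of the path model is present, and no path arc is also present in reverse.

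It remains to exclude other pairs. If $l=v'$, condition 1 forces $r\in V$ and $|r|=|v|$. Condition 2 then forces $r=v$.

Now let $l=l_t$ lie on a path. The common tag is that of the arc between $l$ and one of its path neighbours $\hat r$. Let $\omega$ be the word of $\hat r$. By condition 1, the word of $r$ agrees with $\omega$ in position $k_t$ and has the same sum. By condition 2, it is at least $\omega$ in every other position. So it equals $\omega$.

If $h\in\{1,4d\}$, both $r$ and $\hat r$ are vertices of $H$, and hence $r=\hat r$. Otherwise they occupy the same position on paths of the same matching. The partial compositions from Lemma 8 are injective, so these paths start at the same vertex and coincide. Again $r=\hat r$.

Thus $D$ is the path model of $H$. Every step of the construction takes time polynomial in $N_K$. □
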